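# The Facets of the Total Matching Polytope: From Complete Bipartite to Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faenza and Ferrarini determined the facets of the total matching polytope of complete bipartite graphs. We give a complete and non-redundant description, in the original space, for every graph. The inequalities are selected by a matching-theoretic condition and a rank condition. Each has $O(kn)$ parameters, where $n$ is the number of vertices and $k$ is the (possibly exponential) number of maximal stable sets. We then show that, in a family of complete multipartite graphs, the facets have boundedly many distinct coefficients exactly when the vertex cover number $\mu$ is bounded on the members that are neither complete nor bipartite. For fixed $k\ge3$, a non-complete such graph with $k$ parts and $\mu\ge 38$ has $\mu^{\Theta(n)}$ facets.

**Keywords:** Polyhedral Combinatorics, Total Matching, Facets, Tight Cuts, Complete Multipartite Graphs

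## 1. Introduction

Let $G=(V,E)$ be a simple graph, and call its vertices and edges its *elements*. A *total matching* is the union of a matching $M$ and a stable set of vertices exposed by $M$. The *total matching polytope* $P_T(G)\subseteq\mathbb R^{V\cup E}$ is the convex hull of the characteristic vectors of total matchings. We write its points as $(x,y)\in\mathbb R^V\times\mathbb R^E$.

Total matchings were introduced by Alavi et al. [1]. Finding a largest one is NP-hard even in bipartite graphs [14], while the weighted problem is tractable when the natural formulation has bounded subdeterminants [8]. Ferrarini and Gualandi [9] began the study of $P_T(G)$ and found several families of facets. Complete descriptions have been published for few classes. Clique inequalities suffice when every block is an edge or a triangle (see [2]). The total matchings of $K_n$ correspond to the matchings of $K_{n+1}$, so Edmonds' theorem [5] settles complete graphs. The closest work to ours is that of Faenza and Ferrarini [7], whose main theorem lists the facets for complete bipartite graphs. Besides the natural relaxation, these are given by balanced and non-balanced lifted biclique inequalities, which have at most two distinct nonzero coefficients.

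**Contributions and organization of the paper.** We extend the theorem of [7], including its non-redundancy, to all graphs. Section 2 collects tools from matching theory. In Section 3 we introduce *rigid frames* and show that their inequalities define facets. We also construct facets whose coefficients follow any prescribed addition chain, in large complete multipartite graphs that are neither complete nor bipartite. Section 4 proves the main result, Theorem 3: rigid frames and nonnegativity give all facets of $P_T(G)$, for every $G$. In Section 5 we use it to bound the number and the coefficients of the facets for complete multipartite graphs, and to classify the families with boundedly many distinct coefficients.

A frame has one layer per maximal stable set, and its rigidity can be tested in time polynomial in its size. For complete multipartite graphs, frames have $O(n^2)$ parameters. For general graphs they can be exponentially large, and polynomially checkable certificates for all facets would imply $\mathrm{NP}=\mathrm{coNP}$ [12]. Unlike the list in [7], our description involves a rank condition. Section 3.2 shows that arbitrary coefficient ratios appear as soon as one adds a universal vertex to $K_{r,r}$, or deletes one edge from $K_n$.

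From [7] we take the idea of viewing $P_T(G)$ as the convex hull of a union of polytopes and dualizing each of them, following Balas [3]. To remove redundancy we use the tight cut theory of Edmonds, Lovász and Pulleyblank [6]. The first construction in Section 3.2 is inspired by Itai's encoding of linear equations in two-commodity flows [11]. Facets with many distinct coefficients were found for a different matching polytope by Nägele, Nöbel and Zenklusen [15].

**Notation.** Let $n=|V|$ and $[\ell]=\{1,\dots,\ell\}$. We write $E[S]$ for the edges inside $S$, $\delta(S)$ for the edges leaving $S$, and $\pi(T)=\sum_{d\in T}\pi_d$. An *odd set* is a vertex set of odd size at least three. A family is *laminar* if any two members are disjoint or nested. The pair $(\pi,\pi_0)$ stands for the inequality $\pi^\top(x,y)\le\pi_0$, and a total matching $T$ is *tight* if $\pi(T)=\pi_0$. A vertex is *untouched* by $T$ if it is neither in $T$ nor an end of an edge of $T$. Contraction deletes loops and keeps parallel edges.

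## 2. Preliminaries

The polytope $P_T(G)$ is full-dimensional and down-monotone. Hence the nonnegativity inequalities define facets, and every other facet-defining inequality has $\pi\ge0$ and $\pi_0>0$. The *node inequality* at $v$ is $x_v+y(\delta(v))\le1$.

**Theorem 1 (Edmonds [5]).** *The convex hull of the matchings of $G$ is given by $y\ge0$, $y(\delta(v))\le1$ for all vertices $v$, and $y(E[S])\le(|S|-1)/2$ for all odd sets $S$.*

A connected multigraph with at least one edge is *matching covered* if each edge lies in a perfect matching. A *brick* is a 3-connected multigraph in which deleting any two vertices leaves a graph with a perfect matching. Bricks are matching covered and non-bipartite. A cut is *tight* if every perfect matching has exactly one edge in it.

**Theorem 2 (Edmonds, Lovász and Pulleyblank [6]; see also [13]).** *Let $J$ be a matching covered multigraph.*

*(a) If $J$ is bipartite or a brick, and all perfect matchings have the same weight under $f\in\mathbb R^{E(J)}$, then there is $p\in\mathbb R^{V(J)}$ with $f_{vw}=p_v+p_w$ for all edges $vw$.*

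*(b) Otherwise, $J$ has a tight cut with at least three vertices on each side.*

Part (a) restates the formula for the dimension of the perfect matching polytope of these graphs.

Let $\mathcal L$ be a laminar family of odd sets in a multigraph $H$. A *signed layer* on $\mathcal L$ is a pair $\sigma=(u,z)\in\mathbb R^{V(H)}\times\mathbb R^{\mathcal L}$. It is a *layer* if $u,z\ge0$. The *price* of an edge and the *value* of $\sigma$ are
$$\sigma(vw)=u_v+u_w+\sum_{S\in\mathcal L:\ v,w\in S}z_S,\qquad \operatorname{val}(\sigma)=u(V(H))+\sum_{S\in\mathcal L}\frac{|S|-1}{2}\,z_S .$$

Suppose that $H$ has even order. A perfect matching is *proper* if it has exactly one edge in $\delta(S)$ for each $S\in\mathcal L$. The *piece* of $S\in\mathcal L\cup\{V(H)\}$ is obtained by contracting each maximal member of $\mathcal L$ properly contained in $S$. If $S\in\mathcal L$, we also contract $V(H)\setminus S$ to an *outer vertex*.

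We call $(H,\mathcal L)$ *prime* if each component of each piece is a brick or a bipartite matching covered graph. We let $\beta$ be the total number of bipartite components of the pieces.

**Lemma 1.** *Let $(H,\mathcal L)$ be prime.*

*(a) Every edge lies in a proper perfect matching.*

*(b) Every $f\in\mathbb R^{E(H)}$ that gives all proper perfect matchings the same weight is the price function of a signed layer.*

*(c) The signed layers with price zero on all edges form a space of dimension $\beta$.*

**Proof.** We use induction on $|\mathcal L|$. For $\mathcal L=\emptyset$, part (a) is clear and (b) is Theorem 2(a) applied to each component. For (c), the equations $u_v+u_w=0$ leave one degree of freedom per bipartite component.

Otherwise, let $S$ be a minimal member of $\mathcal L$, and let $J$ be its piece, with outer vertex $*$. Contract $S$ to a vertex $s$ to obtain $H'$, and let $\mathcal L'$ be the image of $\mathcal L\setminus\{S\}$. The pieces of $(H',\mathcal L')$ are the pieces of $(H,\mathcal L)$ other than $J$. The proper perfect matchings of $H$ are exactly the unions of a perfect matching of $J$ and a proper perfect matching of $H'$ that use the same edge of $\delta(S)$. This gives (a).

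For (b), fix $e\in\delta(S)$. All perfect matchings of $J$ containing $e$ have the same weight $g_e$ inside $S$, because they have a common completion outside $S$. If each such $e$ gets weight $-g_e$, then every perfect matching of $J$ has weight zero. So there is $p\in\mathbb R^S$ with $f_{vw}=p_v+p_w$ inside $S$.

Extend $p$ by zero and subtract its price function from $f$. We may thus assume that $f$ vanishes inside $S$. Then $f$ is constant on the proper perfect matchings of $H'$, so it is the price function of some $(u',z')$ there. Give every vertex of $S$ the entry $u'_s$, and choose $z_S$ so that prices vanish inside $S$.

For (c), let $(u,z)$ have price zero. Put $t=\frac12\sum_{S'\in\mathcal L,\,S'\supseteq S}z_{S'}$ and $\kappa_v=u_v+t$ for $v\in S$. Then $\kappa_v+\kappa_w=0$ on the edges inside $S$. If $v\in S$ is an end of an edge of $\delta(S)$, then $S\setminus\{v\}$ has a perfect matching, so $\kappa_v=\kappa(S)$. Hence $\kappa$, extended by $\kappa_*=-\kappa(S)$, has price zero on $J$. Giving $s$ the entry $\kappa(S)-t$ and keeping the other entries yields $(u',z')$ of price zero on $H'$.

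Conversely, take any $\kappa$ and $(u',z')$ of price zero on $J$ and $H'$. Since $J$ has a perfect matching, $\kappa_*=-\kappa(S)$. So $\kappa_v=\kappa(S)$ for every end $v\in S$ of an edge of $\delta(S)$. Setting $t=\kappa(S)-u'_s$ and $u_v=\kappa_v-t$ determines $z_S$ and inverts the construction. The two dimensions therefore add. ∎

We next allow exposed vertices. A *pattern* in $G$ is a triple $(F,R,\mathcal L)$, where $F\subseteq E$, $R\subseteq V$, and $\mathcal L$ is a laminar family of odd sets. A matching $M\subseteq F$ is *admissible* if it exposes only vertices of $R$ and has $(|S|-1)/2$ edges inside each $S\in\mathcal L$.

The *completion* $H$ of the pattern is obtained from $(V,F)$ by adding a clique $D$ of $n+4$ new vertices and joining all of $D$ to all of $R$. The admissible matchings are exactly the restrictions to $F$ of the proper perfect matchings of $H$. Each perfect matching of $H$ has at least two edges inside $D$. The pattern is *prime* if $(H,\mathcal L)$ is, and its number $\beta$ is that of $(H,\mathcal L)$.

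**Lemma 2.** *Let $(F,R,\mathcal L)$ be a prime pattern.*

*(a) Admissible matchings exist, and each vertex of $R$ is exposed by one of them.*

*(b) Every $f\in\mathbb R^F$ that is constant on admissible matchings is the price function on $F$ of a signed layer with $u=0$ on $R$.*

*(c) The signed layers with $u=0$ on $R$ and price zero on $F$ form a space of dimension $\beta$.*

**Proof.** Apply Lemma 1 to $H$, extending $f$ by zero. A signed layer of $H$ has price zero on all new edges if and only if $u=0$ on $D\cup R$, since $D$ contains a triangle and meets no member of $\mathcal L$. ∎

## 3. New families of facet-defining inequalities

### 3.1. Frame inequalities

Let $I_1,\dots,I_k$ be the maximal stable sets of $G$.

**Definition 1.** A *frame* is a tuple of layers $\sigma^i=(u^i,z^i)$ in $G$, for $i\in[k]$, each on its own laminar family $\mathcal L_i$. Its *inequality* $(\pi,\pi_0)$ is
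$$\sum_{v\in V}\Big(\min_{i:\,v\in I_i}u^i_v\Big)x_v+\sum_{e\in E}\Big(\min_i\sigma^i(e)\Big)y_e\ \le\ \max_i\operatorname{val}(\sigma^i).\tag{1}$$

Let $T$ be a total matching with vertex set $X$, edge set $M$ and set of untouched vertices $O$. For every signed layer $\sigma=(u,z)$ and every $\lambda\in\mathbb R^{V\cup E}$, we have
$$\operatorname{val}(\sigma)-\lambda(T)=\sum_{v\in X}(u_v-\lambda_v)+\sum_{e\in M}(\sigma(e)-\lambda_e)+u(O)+\sum_{S\in\mathcal L}z_S\Big(\frac{|S|-1}2-|M\cap E[S]|\Big).\tag{2}$$
Taking $\lambda=\pi$ and $\sigma=\sigma^i$ with $X\subseteq I_i$ shows that (1) is valid.

Call $i$ *active* if $\operatorname{val}(\sigma^i)=\pi_0$. For active $i$, put
$$E_i=\{e:\sigma^i(e)=\pi_e\},\quad U_i=\{v\in I_i:u^i_v=\pi_v\},\quad Z_i=\{v:u^i_v=0\},\quad R_i=U_i\cup Z_i .$$

**Definition 2.** A frame is *rigid* if the following three conditions hold.

- **(R1)** We have $\pi_0>0$, and every element lies in $U_i\cup E_i$ for some active $i$.
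- **(R2)** For every active $i$, the pattern $(E_i,R_i,\mathcal L_i)$ is prime. Let $\beta_i$ be its number $\beta$.
- **(R3)** Consider unknown signed layers $\bar\sigma^i=(\bar u^i,\bar z^i)$ on $\mathcal L_i$, one for each active $i$. The solution space of the following system, taken over all active $i,j$, has dimension $1+\sum_i\beta_i$:
$$\begin{aligned}\bar u^i_v&=0&&(v\in Z_i),&\qquad \bar u^i_v&=\bar u^j_v&&(v\in U_i\cap U_j),\\ \bar\sigma^i(e)&=\bar\sigma^j(e)&&(e\in E_i\cap E_j),&\operatorname{val}(\bar\sigma^i)&=\operatorname{val}(\bar\sigma^j).\end{aligned}\tag{3}$$

For a rational frame, these conditions can be checked in polynomial time by connectivity tests, perfect matching computations and Gaussian elimination.

Assume (R1) and (R2), and let $\Sigma$ be the solution space of (3). Define a linear map $\Phi$ on $\Sigma$ by $\Phi(\bar\sigma)=(\lambda,\lambda_0)$, where $\lambda_v=\bar u^i_v$ for $v\in U_i$, $\lambda_e=\bar\sigma^i(e)$ for $e\in E_i$, and $\lambda_0=\operatorname{val}(\bar\sigma^i)$. It is well defined by (R1) and (3). Let $N$ be the space of pairs $(\lambda,\lambda_0)$ with $\lambda(T)=\lambda_0$ for all $T$ that are tight for (1).

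**Lemma 3.** *Under (R1) and (R2), some total matching is tight, $N\subseteq\Phi(\Sigma)$, and $\dim\ker\Phi=\sum_i\beta_i$.*

**Proof.** Fix an active $i$. For an admissible matching $M$ of its pattern, let $T_M$ consist of $M$ and all vertices of $U_i$ that $M$ exposes. The vertices untouched by $T_M$ lie in $Z_i$, so $T_M$ is tight by (2).

Let $(\lambda,\lambda_0)\in N$. If $v\in U_i\cap Z_i$, choose $M$ exposing $v$. Then $T_M$ and $T_M\setminus\{v\}$ are both tight, so $\lambda_v=0$.

Let $\rho\in\mathbb R^V$ equal $\lambda$ on $U_i$ and zero elsewhere, and put $f_{vw}=\lambda_{vw}-\rho_v-\rho_w$ for $vw\in E_i$. Every admissible $M$ satisfies $f(M)=\lambda_0-\rho(V)$. By Lemma 2(b), $f$ is the price function of some $(u',z')$ with $u'=0$ on $R_i$. The signed layer $\bar\sigma^i=(u'+\rho,z')$ has vertex entries zero on $Z_i$, and it agrees with $\lambda$ on $U_i$ and $E_i$. Applying (2) to $T_M$ shows that its value is $\lambda_0$. Doing this for every active $i$ gives a preimage of $(\lambda,\lambda_0)$.

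Finally, $\bar\sigma\in\ker\Phi$ if and only if each $\bar\sigma^i$ has $\bar u^i=0$ on $R_i$, price zero on $E_i$, and value zero. The third condition follows from the first two by (2). Now apply Lemma 2(c). ∎

**Proposition 1.** *The inequality of a rigid frame defines a facet of $P_T(G)$.*

**Proof.** It defines a nonempty proper face, whose codimension is $\dim N$. By Lemma 3 and (R3), $\dim N\le\dim\Phi(\Sigma)=1$. ∎

**Example.** Let $G$ be complete bipartite with sides $A$ and $B$, and let $a\in\mathbb R^V_{\ge0}$ satisfy $a(A)=a(B)>0$. Use no odd sets, and let $u^1$ and $u^2$ be the restrictions of $a$ to $A$ and to $B$, extended by zero. Then (1) reads
$$\sum_v a_vx_v+\sum_{vw\in E}\min\{a_v,a_w\}\,y_{vw}\le a(A).$$
Here $R_1=R_2=V$, so both completions are bricks.

On the support of $a$, join $v\in A$ to $w\in B$ whenever $a_v=a_w$. System (3) reduces to one unknown per component of this graph, together with the equation between the two values. So the frame is rigid exactly when there is one component, or there are two components each having different numbers of vertices in $A$ and $B$. These are the edge, balanced biclique and non-balanced lifted biclique inequalities of [7].

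### 3.2. Addition chain inequalities

In this subsection $G$ is complete multipartite, with parts $V_1,\dots,V_k$ of sizes $n_1\ge\dots\ge n_k$. Its vertex cover number is $\mu=n-n_1$.

An *addition chain* is a sequence $c_1,\dots,c_\ell$ such that $c_1=1$ and $c_j=c_{p(j)}+c_{q(j)}$ for $j\ge2$, where $p(j),q(j)<j$. Every finite set of positive integers is contained in one. We write $p,q$ for $p(j),q(j)$, and assume $c_p\ge c_q$.

**Proposition 2.** *Let $G$ be complete multipartite but neither complete nor bipartite, and let $1\le\ell\le(\mu-8)/10$. There are elements $d_1,\dots,d_\ell$ and a set $Y$ of at least $n_1-4\ell$ further vertices with the following property. For every addition chain $c_1,\dots,c_\ell$ and every map $\varphi:Y\to[\ell]$, some facet-defining inequality has coefficient $c_j$ on each $d_j$ and coefficient $c_{\varphi(v)}$ on each $v\in Y$.*

**Proof.** We construct a valid inequality $(\pi,\pi_0)$ with $\pi_{d_1}=1$ that has tight total matchings. We then consider any $\lambda$ that is constant on these total matchings, and show that $\gamma_j:=\lambda_{d_j}$ satisfies
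$$\gamma_j=\gamma_p+\gamma_q\quad(j\ge2),\qquad\lambda_v=\gamma_{\varphi(v)}\quad(v\in Y).\tag{4}$$
This suffices. Indeed, $(\pi,\pi_0)$ is a nonnegative combination of facet-defining inequalities that hold with equality on all its tight total matchings. One of them has a positive coefficient on $d_1$, and we scale that coefficient to $1$.

By hypothesis, $k\ge3$ and $n_1\ge2$. Since $\mu\ge10\ell+8$, one of the following two cases occurs.

*Case 1: $n_2\ge4\ell$.* Choose disjoint paths $r^j_1r^j_2r^j_3r^j_4$ for $j\in[\ell]$ and $s^j_1s^j_2s^j_3s^j_4$ for $2\le j\le\ell$. Their first and third vertices lie in $V_1$, and the others lie in $V_2$. Choose also a further vertex $b\in V_2$ and a vertex $o\in V_3$. Let $B$ be the set of chosen vertices of $V_2$, let $Y$ be the rest of $V_1$, and put $d_j=r^j_1$. Assign labels and numbers $t_v$ as follows, with $t=0$ elsewhere.

| vertices | labels | $t$ |
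|---|---|---|
| $r^j_1,r^j_2,r^j_3,r^j_4$ | $j,j,j,j$ | $0,c_j,c_j,0$ |
| $s^j_1,s^j_2,s^j_3,s^j_4$ | $p,j,j,q$ | $0,c_p,c_q,0$ |
| $v\in Y$ | $\varphi(v)$ | $0$ |

A vertex with label $j$ gets $\pi_v=c_j$. Put $\pi_b=\sum_{j\ge2}(c_p-c_q)+\pi(Y)$, so that $\pi_0:=\pi(V_1)=\pi(B)$. Put $\pi_o=\pi_0-t(V)$, which is nonnegative, and
$$\pi_{vw}=\min\{\pi_v,\pi_w,t_v+t_w\}\qquad(v\in V_1,\ w\in B).$$
All other coefficients are zero. A total matching has weight at most $\pi(V_1)$, $\pi(B)$ or $\pi_o+t(V)$, according as its vertices lie in $V_1$, in $V_2$ or in another part. So the inequality is valid.

The total matchings $V_1$ and $B$ are tight. If $v\in V_1\cup B$ and $\pi_{vw}=\pi_v$, then replacing $v$ by $vw$ in the relevant one preserves tightness. Hence $\lambda_{vw}=\lambda_v$ for such edges.

Each vertex with label $j$ is joined to $r^j_2$ or $r^j_3$ by an edge of weight $c_j$. So $\lambda$ equals $\gamma_j$ on all vertices with label $j$. The three edges of $s^j_1s^j_2s^j_3s^j_4$ have $\pi$-weights $c_p,c_j,c_q$, and therefore $\lambda$-weights $\gamma_p,\gamma_j,\gamma_q$.

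The total matching consisting of $o$ and all edges $r^j_1r^j_2$, $r^j_3r^j_4$, $s^j_2s^j_3$ is tight. It stays tight when one edge $s^j_2s^j_3$ is replaced by $s^j_1s^j_2$ and $s^j_3s^j_4$. This proves (4).

*Case 2: $n_3+\dots+n_k\ge6\ell+9$.* For $i=1,2,3$, let $X_i=V_i\cup V_{i+3}\cup\cdots$. Each of these sets has at least $2\ell+3$ vertices. Choose distinct vertices, for $j\in[\ell]$,
$$a,b\in V_1,\qquad s^j_1,s^j_4\in X_1,\qquad s^j_3,s^j_5,o'\in X_2,\qquad h_j,s^j_2,a',b',o\in X_3 .$$
Every edge used below joins two different sets $X_i$, so it exists. In particular, $S_j=\{s^j_1,\dots,s^j_5\}$ carries a 5-cycle in this order. Let $Y$ be the rest of $V_1$, and put $d_j=h_js^j_1$, $K=\max_jc_j$ and $\Delta=\sum_{v\in Y}c_{\varphi(v)}$.

Define two layers, with unlisted entries zero.

- The layer $\sigma^1$ has no odd sets. It has entries $c_j,0,c_j,c_p,c_q$ on $s^j_1,\dots,s^j_5$, where for $j=1$ the last two are $\frac12$. It has entry $c_{\varphi(v)}$ on $v\in Y$, and entry $K$ on $a,b,o'$.
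- The layer $\sigma^2$ has $z_{S_j}=c_j$. It has entry $c_j$ on $h_j$, entry $K$ on $a',b'$, and entry $K+\Delta$ on $o$.

Both have value $3\sum_jc_j+3K+\Delta$. Let $(\pi,\pi_0)$ be the inequality of the frame that uses $\sigma^1$ for $V_1$ and $\sigma^2$ for every other part. The relevant edge coefficients are:

- $c_j$ on the 5-cycle of $S_j$, on $h_js^j_1$, on $o'h_j$, and on $h_jv$ when $\varphi(v)=j$;
- $c_p$ on $h_ps^j_4$ and $c_q$ on $h_qs^j_5$;
- $u^1_s$ on an edge $a's$ or $b's$ with $s\in S_j$;
- $K$ on $aa'$, $bb'$ and $oo'$.

Let $M_0$ consist of all edges $h_js^j_1$, $s^j_2s^j_3$, $s^j_4s^j_5$. The total matchings
$$T_1=M_0\cup Y\cup\{a,b,oo'\},\qquad T_2=M_0\cup\{o,aa',bb'\}$$
are tight, and each exchange below preserves tightness. We drop the superscript $j$.

1. In $T_2$, replace $h_js_1,s_2s_3,s_4s_5$ by $o'h_j$ and any two disjoint edges of the 5-cycle. It follows that the five cycle edges have the same $\lambda$-weight.
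2. Let $j\ge2$. After the exchange in step 1 that exposes $s_4$, replace $h_ps^p_1$ by $h_ps_4$. Hence $\lambda_{h_ps_4}=\gamma_p$. Likewise $\lambda_{h_qs_5}=\gamma_q$.
3. In $T_1$, replace $s_2s_3$ by $a's_3$, and then $h_js_1$ by $s_1s_2$. So the cycle edges have $\lambda$-weight $\gamma_j$.
4. In $T_1$, replace $h_js_1$ by $a's_1$ or by $b's_1$. So both have $\lambda$-weight $\gamma_j$. After this exchange, any $v\in Y$ with $\varphi(v)=j$ can be replaced by $h_jv$. In $T_2$, the edge $h_js_1$ can be replaced by $h_jv$. Thus $\lambda_v=\lambda_{h_jv}=\gamma_j$.
5. Let $j\ge2$. In $T_1$, replace $s_4s_5,\ h_ps^p_1$ by $h_ps_4,\ b's_5,\ a's^p_1$. This gives $\lambda_{b's_5}=\gamma_j-\gamma_p$. Replacing instead $s_4s_5,\ h_qs^q_1$ by $h_qs_5,\ a's_4,\ b's^q_1$ gives $\lambda_{a's_4}=\gamma_j-\gamma_q$.
6. In $T_1$, replace $s_4s_5$ by $a's_4,\ b's_5$. For $j\ge2$, step 5 now gives $\gamma_j=2\gamma_j-\gamma_p-\gamma_q$.

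This proves (4). ∎

Proposition 2 applies to $K_{r,r,1}$, where $\mu=r+1$, and to $K_n$ minus an edge, where $\mu=n-2$.

## 4. The Total Matching Polytope of Arbitrary Graphs

In this section we prove the main result. In Section 4.1 we obtain a frame from a given facet by linear programming duality. In Section 4.2 we enlarge its laminar families until it becomes rigid.

**Theorem 3.** *Let $G$ be a graph. The nonnegativity inequalities and the inequalities (1) of the rigid frames of $G$ form a complete and non-redundant description of $P_T(G)$, where inequalities that are positive multiples of each other are identified.*

By Proposition 1, all these inequalities define facets. For the converse, fix a facet-defining inequality $(\pi,\pi_0)$ that is not a nonnegativity inequality.

### 4.1. Dual solutions

Let $P_i$ be the convex hull of the total matchings whose vertices lie in $I_i$. Call such a total matching *$i$-optimal* if it maximizes $\pi$ over $P_i$.

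The polytope $P_i$ is described by nonnegativity, $x_v=0$ for $v\notin I_i$, the node inequalities, and the odd set inequalities of Theorem 1. To see this, take a solution $(x,y)$ and write $y$ as the expectation of a random matching. A vertex $v\in I_i$ is exposed with probability $1-y(\delta(v))\ge x_v$. Adding each exposed vertex of $I_i$ with a suitable probability gives a random total matching with expectation $(x,y)$.

**Lemma 4.** *For each $i$ there is a layer $\sigma^i$ of value $\max\{\pi^\top(x,y):(x,y)\in P_i\}$ such that:*

*(a) for $v\in I_i$, we have $u^i_v\ge\pi_v$, with equality if and only if some $i$-optimal total matching contains $v$;*

*(b) for $e\in E$, we have $\sigma^i(e)\ge\pi_e$, with equality if and only if some $i$-optimal total matching contains $e$;*

*(c) $u^i_v=0$ if and only if some $i$-optimal total matching leaves $v$ untouched.*

**Proof.** The dual of the linear program over $P_i$ has nonnegative variables $u_v$ and $z_S$, where $S$ ranges over all odd sets. It minimizes the value subject to the inequalities in (a) and (b). By strict complementarity [10], some optimal dual solution $(u^0,z^0)$ satisfies (a)–(c). It remains to make its support laminar, which we do by standard uncrossing (compare [4]).

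Consider the optimal dual solutions whose vertex entries and edge prices are all at least those of $(u^0,z^0)$. They form a nonempty compact set. Each satisfies (a)–(c): the "if" parts hold by complementary slackness, and the "only if" parts are inherited from $(u^0,z^0)$. Choose one that maximizes $u(V)$ and, subject to this, $\sum_Sz_S(|S|-1)^2$.

Suppose that $S$ and $S'$ have positive entries and are neither disjoint nor nested. Decrease both entries by a small $\varepsilon>0$.

- If $|S\cap S'|$ is even, add $\varepsilon$ to $z_{S\setminus S'}$, to $z_{S'\setminus S}$, and to $u_v$ for all $v\in S\cap S'$.
- If $|S\cap S'|$ is odd, add $\varepsilon$ to $z_{S\cap S'}$ and to $z_{S\cup S'}$.

Singletons are ignored in both cases. The value is unchanged and no price decreases. The first operation increases $u(V)$. The second preserves $u$ and increases $\sum_Sz_S(|S|-1)^2$. Either contradicts our choice. ∎

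Every element lies in a tight total matching, since otherwise the facet would lie in a coordinate hyperplane. The tight total matchings are precisely the $i$-optimal ones for the indices $i$ with $\operatorname{val}(\sigma^i)=\pi_0$. Hence the layers of Lemma 4 form a frame whose inequality is $(\pi,\pi_0)$, and (R1) holds.

### 4.2. Tight cuts

Fix an active $i$. Call an odd set $S$ *full* if every $i$-optimal total matching has $(|S|-1)/2$ edges inside $S$. By (2), each set with $z^i_S>0$ is full. Extend the support of $z^i$ to a maximal laminar family $\mathcal L_i$ of full sets, giving the new sets entry zero. This does not change the inequality.

**Lemma 5.** *The pattern $(E_i,R_i,\mathcal L_i)$ is prime.*

**Proof.** By (2), the admissible matchings are exactly the edge sets of the $i$-optimal total matchings. By Lemma 4, every edge of $E_i$ lies in one of them, and every vertex of $R_i$ is exposed by one of them. Permutations of the added clique $D$ preserve proper perfect matchings of the completion $H$. It follows that every edge of $H$ lies in a proper perfect matching. Such a matching induces a perfect matching in each piece, so all components of all pieces are matching covered.

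Suppose that a component $J$ of the piece of $S$ is neither bipartite nor a brick. By Theorem 2(b), $J$ has a tight cut $\delta(X)$ with at least three vertices on each side.

**Claim.** *If $S=V(H)$, then one side of the cut is disjoint from $D$.*

*Proof of claim.* Suppose that both sides meet $D$. Recall that each proper perfect matching has at least two edges inside $D$. If both sides contain two vertices of $D$, then a permutation of $D$ moves two such edges into the cut, a contradiction.

So assume $X\cap D=\{d\}$. Since $J$ is connected, some edge $e$ leaves $X\setminus\{d\}$. If $e$ ends at $d$, replace that end by another vertex of $D$. Now $e\in\delta(X)$ and $e$ avoids $d$. Take a proper perfect matching containing $e$. If $d$ is not matched inside $D$, exchange $d$ with an end of a matching edge inside $D$. The resulting matching contains $e$ and a second edge of the cut, again a contradiction. ◇

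If $S=V(H)$, let $X$ be a side disjoint from $D$. If $S\in\mathcal L_i$, let $X$ be a side without the outer vertex. Undoing the contractions turns $X$ into an odd set $X'\subseteq V$.

The family $\mathcal L_i\cup\{X'\}$ is laminar, and $X'\notin\mathcal L_i$ because both sides of the cut have at least three vertices. Every proper perfect matching of $H$ has exactly one edge in $\delta(X')$. It therefore has $(|X'|-1)/2$ edges inside $X'$, all of them in $E_i$. So $X'$ is full, contradicting the maximality of $\mathcal L_i$. ∎

We can now complete the proof of Theorem 3. Conditions (R1) and (R2) hold. Let $\bar\sigma\in\Sigma$ with $\Phi(\bar\sigma)=(\lambda,\lambda_0)$, and let $T$ be tight. Then $T$ is $i$-optimal for some active $i$. Its vertices lie in $U_i$, its edges lie in $E_i$, and the vertices it leaves untouched lie in $Z_i$. Moreover, all members of $\mathcal L_i$ are full.

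Thus (2), applied to $\bar\sigma^i$ and $\lambda$, gives $\lambda(T)=\lambda_0$. Hence $\Phi(\Sigma)\subseteq N$, and Lemma 3 gives equality. Since $(\pi,\pi_0)$ defines a facet, $\dim N=1$. So $\dim\Sigma=1+\sum_i\beta_i$, which is (R3). ∎

## 5. The Total Matching Polytope of Complete Multipartite Graphs

We return to the notation of Section 3.2. The maximal stable sets are now the parts $V_1,\dots,V_k$, so a frame has $O(kn)$ entries. In a rigid frame, (R1) forces every index to be active, and $U_i=V_i$. By *coefficients* we mean those of the left-hand side, after scaling the inequality to coprime integers.

**Theorem 4.** *Let $G$ be a complete multipartite graph with $k\ge2$ parts and vertex cover number $\mu$.*

*(a) $P_T(G)$ has at most $(\mu+1)^{O(n+k^2\mu)}$ facets. Each facet-defining inequality has $O(k\mu^2)$ distinct coefficients, all at most $n\,2^{O(k^2\mu)}$.*

*(b) If $G$ is neither complete nor bipartite and $\mu\ge38$, then $P_T(G)$ has $\mu^{\Omega(n)}$ facets. Some facet-defining inequality has $\Omega(\mu)$ distinct coefficients, the largest being $2^{\Omega(\mu)}$.*

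*In particular, for fixed $k\ge3$, the graphs in (b) have $\mu^{\Theta(n)}$ facets.*

We first show that, outside a set of $O(k\mu)$ vertices, each facet has the same form as a biclique inequality. Put $C=V\setminus V_1$.

**Lemma 6.** *Consider a rigid frame whose inequality is not a multiple of a node inequality, and put $g_w=\min_{i\ne1}u^i_w$ for $w\in C$. There is a set $W\supseteq C$, with $|W|\le(2k+1)\mu+1$, that contains all members of all $\mathcal L_i$ and such that every $v\notin W$ satisfies*
$$u^i_v=0\ \ (i\ne1),\qquad\pi_v\in\{0\}\cup\{g_w:w\in C\},\qquad\pi_{vw}=\min\{\pi_v,g_w\}\ \ (w\in C).$$

**Proof.** Each $w\in C$ is untouched by some tight total matching, since otherwise the facet would be that of the node inequality at $w$. So (2) gives $\min\{u^1_w,g_w\}=0$.

Choose an admissible matching $M_i$ for each $i$. It has at most $\mu$ edges and covers at most $\mu$ vertices of $V_1$. Each maximal member of $\mathcal L_i$ contains an edge of $M_i$ and at most one vertex exposed by $M_i$. Hence at most $2\mu$ vertices of $V_1$ are covered by $M_i$ or lie in a member of $\mathcal L_i$. Let $W_0$ consist of $C$ and these vertices, over all $i$.

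A vertex $v\notin W_0$ lies in every $R_i$, so $u^i_v=0$ for $i\neq1$. Therefore
$$\pi_{vw}=\min\{\pi_v+u^1_w,\ g_w\}=\min\{\pi_v,g_w\}.$$

Suppose that two vertices $v,v'\notin W_0$ have coefficients outside $\{0\}\cup\{g_w:w\in C\}$. Change $(u^1_v,u^1_{v'})$ by $\pm(\varepsilon,-\varepsilon)$ for small $\varepsilon>0$. The two resulting frames give different valid inequalities with right-hand side $\pi_0$ and average $(\pi,\pi_0)$. This is impossible for a facet. So there is at most one such vertex, and we add it to $W_0$ to obtain $W$. ∎

**Proof of Theorem 4.** (a) Nonnegativity and node inequalities satisfy the bounds. By Theorem 3, every other facet comes from a frame as in Lemma 6. At most $(\mu+1)|W|$ elements lie inside $W$, and all other coefficients belong to $\{0\}\cup\{g_w:w\in C\}$. This gives $O(k\mu^2)$ distinct coefficients.

Fix $W$ and the families $\mathcal L_i$. For each $v\notin W$, fix also a rule $u^1_v=0$ or $u^1_v=u^i_w$, with $i\ne1$ and $w\in C$, and set $u^j_v=0$ for $j\ne1$. Since $k\le\mu+1$, the number of choices is at most
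$$2^n\,|W|^{O(k|W|)}\,(k\mu+1)^n=(\mu+1)^{O(n+k^2\mu)}.$$

A frame obeying these choices is determined by $d\le2k|W|$ coordinates. These are the entries $u^i_v$ for $v\in W$, and the sums $\sum_{S'\in\mathcal L_i,\,S'\supseteq S}z^i_{S'}$ for $S\in\mathcal L_i$. In these coordinates every price is a sum of at most three terms.

Require that all layers have the same value, and specify for each edge a layer of minimum price. This defines a pointed polyhedral cone on which the inequality (1) depends linearly on the frame. All these inequalities are valid. So a facet-defining inequality obtained from the cone is also obtained from one of its extreme rays.

Such a ray is determined by $d-1$ independent equations of the forms
$$u^i_v=0,\qquad z^i_S=0,\qquad\sigma^i(e)=\sigma^j(e),\qquad\operatorname{val}(\sigma^i)=\operatorname{val}(\sigma^{i+1}).$$
This list has $(\mu+1)^{O(1)}$ distinct members, and it does not depend on which layers were specified for the edges. Hence each of our fixed choices contributes at most $(\mu+1)^{O(d)}$ facets, which proves the bound on their number.

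All these equations have integer coefficients, and those of the first three forms have $\ell_1$-norm at most $6$. In the value of a layer, the coordinates belonging to odd sets have nonnegative coefficients that sum to at most $|W|/2$. So the equation $\operatorname{val}(\sigma^1)=\operatorname{val}(\sigma^2)$ has norm at most $3n$, and the other $k-2$ value equations have norm at most $3|W|$.

By Cramer's rule and Hadamard's inequality, the ray has an integer generator with entries at most
$$3n\,(3|W|)^{k-2}\,6^d=n\,2^{O(k^2\mu)}.$$
Its inequality is integral, and each coefficient is a sum of at most three entries.

(b) Apply Proposition 2 with $\ell=\lfloor(\mu-8)/10\rfloor\ge3$. The chain $c_j=2^{j-1}$ gives the statements about coefficients.

The rule $c_j=c_{j-1}+c_{q}$, with $q<j$ arbitrary, yields $(\ell-1)!$ different strictly increasing chains. Different pairs $(c,\varphi)$ of this kind give different facets. So there are at least $(\ell-1)!\,\ell^{\max\{0,\,n_1-4\ell\}}$ facets. Since $\ell=\Theta(\mu)$ and $n=n_1+\mu$, this is $\mu^{\Omega(n)}$. ∎

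**Corollary 1.** *For a family $\mathcal G$ of complete multipartite graphs with at least two parts, the following are equivalent.*

1. *The number of distinct coefficients in a facet-defining inequality of $P_T(G)$ is bounded over $G\in\mathcal G$.*
2. *$P_T(G)$ has $2^{O(n)}$ facets for $G\in\mathcal G$.*
3. *The vertex cover number is bounded on the members of $\mathcal G$ that are neither complete nor bipartite.*

**Proof.** By Theorem 4(b), each of the first two statements implies the third. Conversely, the first two hold for complete graphs, by Theorem 1 applied to $K_{n+1}$. They hold for complete bipartite graphs by [7]. When $\mu$ is bounded, so is $k$, and they hold by Theorem 4(a). ∎
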